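# Exact Rates of Efficiency Loss for Kriging and Covariance Tapering in Transformed Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z=T(Y)$, where $Y$ is a Gaussian Matérn field with smoothness $\nu$. Hirano and Yajima (2013) gave conditions under which the best linear unbiased predictor (BLUP), the tapered BLUP and the conditional mean given the latent Gaussian values have mean squared error (MSE) ratios tending to 1. We find the next term of these ratios. We assume a known mean and covariance, a fixed taper, and sites that fill a neighborhood of the prediction point at spacing $h$ and have a local limit. This covers grids and independent sampling around an interior point.

For nonaffine $T$ whose Hermite coefficients decay fast enough, the relative excess MSE of the BLUP is asymptotic to a positive constant times $E[T''(Y)^2]/E[T'(Y)^2]$ times $h^{2\nu}$, $h^2\log(1/h)$ or $h^2$, according as $\nu<1$, $\nu=1$ or $\nu>1$. The constant does not depend on $T$. Slower exact rates hold for a range of regularly varying Hermite tails. We also bound the additional cost of tapering, and expand it when the taper spectrum has a power-law limit.

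**Key words:** Covariance tapering, Hermite polynomials, Kriging, Rate of convergence, Surface spline, Transformed random field

## 1 Introduction

Kriging a large non-Gaussian data set commonly involves two simplifications. The conditional mean is replaced by a linear predictor, and the covariance is multiplied by a compactly supported taper to make the kriging equations sparse. Furrer et al. (2006), building on Stein (1993), justified the second step for Gaussian Matérn fields. Hirano and Yajima (2013) justified both steps for transformations of such fields. Their theorem gives no rate, although their simulations suggested that the rate depends on the transformation.

The closest later work is Bevilacqua and Araya (2026). For untapered kriging they weakened the condition on the transformation and allowed several latent fields and more general spectral densities. Their general theorems are also of first order. For the exponential covariance they added a finite-sample upper bound on the excess MSE. Rates for comparing two *linear* predictors were studied by Stein (1999), on infinite lattices and on intervals. We use his idea of bounding the share of the prediction error carried by low frequencies.

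In this paper we obtain the exact rate and constant of the loss due to linear prediction, for every $\nu>0$ and every dimension. This requires a local condition on the sites and one of two conditions on the Hermite coefficients. The first of these holds for every transformation admitted by Hirano and Yajima. Under these conditions we also show when tapering leaves the leading loss unchanged, and that the bound of Bevilacqua and Araya is asymptotically attained. As far as we know, no exact rate for this loss was previously available.

Section 2 describes the asymptotic framework. Section 3 states the results, Section 4 evaluates the constants for some designs, and Section 5 lists open questions. The proofs are in Appendices A–D.

## 2 Spatial prediction and its asymptotic properties

We predict at $s_0=0$ from distinct nonzero sites $s_1,\dots,s_n$ in a bounded set $D\subset\mathbb R^d$. The sites may change with $n$. Fix $\nu>0$ and put $\tau=\nu+d/2$. We write $\lesssim$ for an inequality up to a constant, $\asymp$ for a two-sided one, and $B_R$ for the open ball of radius $R$ about 0.

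For a spectral density $f\asymp(1+|\lambda|)^{-2\tau}$ with simple kriging weights $\ell_i$, define

$$e_f(\lambda)=1-\sum_{k=1}^n\ell_ke^{-i\lambda's_k},\qquad v(f)=\int|e_f|^2f,\qquad \pi_f(d\lambda)=\frac{|e_f|^2f\,d\lambda}{v(f)}.$$

Thus $v(f)$ is the kriging variance, and $\pi_f$ is its distribution over frequencies.

**Theorem 1 (Stein (1993)).** *Let the sites be the first $n$ terms of a sequence accumulating at $s_0$. If $g\asymp f$ and $g/f\to c>0$ as $|\lambda|\to\infty$, then $\int|e_g|^2f/v(f)\to1$ and $v(g)/v(f)\to c$.*

A rate requires quantitative information on the sites. Let $h_n\to0$ and $\Lambda_n=\{s_i/h_n:1\le i\le n\}$.

**Sampling condition.**

- **(S1)** For some $r\in(0,1]$ and $K\ge1$, $\operatorname{dist}(x,\Lambda_n)\le K\log(e+|x|)$ whenever $|x|\le r/h_n$.
- **(S2)** For some locally finite set $\Lambda\not\ni0$, $\sum_{x\in\Lambda_n}\phi(x)\to\sum_{x\in\Lambda}\phi(x)$ for every continuous $\phi$ of compact support.

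Let $H^\tau$ be the real Sobolev space on $\mathbb R^d$, let $\tilde u$ be the unitary Fourier transform of $u$, and put $|u|_\tau^2=\int|\lambda|^{2\tau}|\tilde u|^2$. Let $u_\Lambda$ minimize $|u|_\tau$ over $u\in H^\tau$ with $u(0)=1$ and $u=0$ on $\Lambda$. This is a cardinal surface spline. Define

$$\varphi_\Lambda=\frac{|\lambda|^\tau\tilde u_\Lambda}{|u_\Lambda|_\tau},\qquad I_\sigma=\int|\lambda|^{-2\sigma}|\varphi_\Lambda|^2d\lambda,\qquad Q_\sigma=\operatorname{dist}_{L^2}\big(|\lambda|^{-2\sigma}\varphi_\Lambda,\mathcal W\big)^2,$$

where $\mathcal W$ is the $L^2$ closure of $\{|\lambda|^\tau\tilde w:w\in H^\tau,\ w=0\text{ on }\Lambda\}$. Lemma C.4 shows that $u_\Lambda$ exists and is unique, and that $I_\sigma<\infty$ for $0\le\sigma<\nu+d$.

## 3 Covariance tapering in transformed random fields

### 3.1 Transformed random fields

Let $Y$ be a centered Gaussian field with unit variance, Matérn covariance $C_Y$, and spectral density

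$$f_Y(\lambda)=\frac{A}{(\alpha^2+|\lambda|^2)^\tau},\qquad A=\frac{4^\nu c_\nu\Gamma(\tau)}{\pi^{d/2}},\qquad c_\nu=\frac{(\alpha/2)^{2\nu}}{\Gamma(\nu)}.$$

As $h\downarrow0$, the semivariogram $\gamma(h)=1-C_Y(h)$ satisfies

$$\gamma(h)\sim\begin{cases}c_\nu|\Gamma(-\nu)|h^{2\nu},&\nu<1,\\ \tfrac12\alpha^2h^2\log(1/h),&\nu=1,\\ \alpha^2h^2/\{4(\nu-1)\},&\nu>1.\end{cases}$$

We observe $Z(s)=T(Y(s))$, where $T=\sum_j\alpha_jH_j$ is square integrable under $N(0,1)$ and the $H_j$ are the Hermite polynomials. Put

$$a_j=\alpha_j^2j!,\quad G(x)=\sum_{j\ge1}a_jx^j,\quad \bar a(x)=\sum_{j>x}a_j,\quad m_1=G'(1),\quad m_2=G''(1).$$

When finite, $m_1=E[T'(Y)^2]$ and $m_2=E[T''(Y)^2]$, with weak derivatives.

As in Hirano and Yajima (2013), the optimal predictor is $\hat Z=E[Z(s_0)\mid Y(s_1),\dots,Y(s_n)]$. If $T$ is one-to-one, this is also the conditional mean given the observations. With $v_n=v(f_Y)$, their Section 3.1 gives

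$$C_Z=G(C_Y),\qquad \operatorname{MSE}(\hat Z)=G(1)-G(1-v_n).\tag{1}$$

The mean and covariance of $Z$ are taken as known. We denote its spectral density by $f_Z$ and its BLUP by $\hat Z^{BLUP}$.

### 3.2 Covariance tapering

Let $C_\theta$ be a fixed, compactly supported, isotropic correlation function with spectral density $f_\theta$. The predictor $\hat Z^{tapBLUP}$ uses the covariance $C_ZC_\theta$, whose spectral density is $f_{tap}=f_Z*f_\theta$. The following condition is due to Furrer et al. (2006).

**Taper condition.** For some $\epsilon>0$, $0<f_\theta(\lambda)\lesssim(1+|\lambda|)^{-2\tau-2\epsilon}$.

With all MSEs computed under the true model, define

$$L_n=\frac{\operatorname{MSE}(\hat Z^{BLUP})}{\operatorname{MSE}(\hat Z)}-1,\quad \Delta_n=\frac{\operatorname{MSE}(\hat Z^{tapBLUP})}{\operatorname{MSE}(\hat Z^{BLUP})}-1,\quad L_n^{tap}=\frac{\operatorname{MSE}(\hat Z^{tapBLUP})}{\operatorname{MSE}(\hat Z)}-1.$$

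**Theorem 2 (Hirano and Yajima (2013)).** *For sites as in Theorem 1, the taper condition and $0<\sum_ja_jj^{2\nu+d+\max(1,2\epsilon)}<\infty$ imply $L_n,\Delta_n,L_n^{tap}\to0$.*

Bevilacqua and Araya (2026) proved $L_n\to0$ for dense sequences of sites when $\sum_ja_jj^{\max(\nu,1)}<\infty$, with an extra factor $\log j$ at $\nu=1$.

### 3.3 Main result

Put $\bar\nu=\max(\nu,1)$. We assume that $T$ is not affine and satisfies one of the following conditions.

- **(T1)** $m_2<\infty$. In addition, $\bar a(x)=o(x^{-2}/\log x)$ if $\nu=1$, and $\bar a(x)=o(x^{-\nu-1})$ if $\nu>1$. In this case we set $\beta=\bar\nu+1$.
- **(T2)** $\bar a$ is regularly varying at infinity with index $-\beta$, where $\bar\nu<\beta<\bar\nu+1$.

The hypothesis of Theorem 2 implies (T1), because $2\nu+d>\bar\nu$. Define the rate $\rho(h)$ by the following table.

| | $\nu<1$ | $\nu\ge1$ |
|---|---|---|
| (T1) | $\dfrac{m_2}{2m_1}\gamma(h)$ | $(\nu+1)\dfrac{m_2}{m_1}\gamma(h)$ |
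| (T2) | $\dfrac{\beta\Gamma(-\beta)\,\bar a(1/\gamma(h))}{m_1\gamma(h)}$ | $\dfrac{\beta\,\bar a(1/\gamma(h))}{m_1c_\nu h^{2\nu}}$ |

It is regularly varying at 0 with index $2t$, where $t=\beta\min(\nu,1)-\nu\in(0,1]$. Under (T1), $t=\min(\nu,1)$. Put

$$\xi=1,\quad V_\Lambda=0\qquad(\nu\ge1),$$

$$\xi=\frac{|\Gamma(-\nu)|}{\Gamma(-\nu\beta)},\quad V_\Lambda=\frac{4^\tau\pi^{d/2}\Gamma(\tau)}{|\Gamma(-\nu)|\,|u_\Lambda|_\tau^2}\qquad(\nu<1),$$

with $1/\Gamma(-1)=0$, and let

$$\kappa(\Lambda)=\xi\,\frac{4^t\Gamma(\tau+t)}{\Gamma(\tau)}I_t+V_\Lambda^{\beta-1}.\tag{2}$$

This number depends only on $d,\nu,\beta$ and $\Lambda$.

The taper condition persists when $\epsilon$ is decreased, so the upper limits on $\epsilon$ below exclude no taper.

**Theorem 3.** *Let $T$ be nonaffine and satisfy (T1) or (T2). Let the taper condition hold with $\epsilon\le1$ and $2\epsilon<\nu+d$.*

*(i) For every finite set of sites, with a constant independent of the sites,*

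$$0\le L_n\le L_n^{tap}\lesssim\rho\big(v_n^{1/(2\nu)}\big)+\int\Big\{\rho\Big(\frac1{1+|\lambda|}\Big)+(1+|\lambda|)^{-4\epsilon}\Big\}\pi_{f_Y}(d\lambda).$$

*The right side tends to 0 for sites as in Theorem 1.*

*(ii) Under the sampling condition, $0<\kappa(\Lambda)<\infty$ and*

$$L_n\sim\kappa(\Lambda)\rho(h_n).$$

*(iii) Under the sampling condition, $\Delta_n=O(h_n^{4\epsilon})$. In particular,*

$$L_n^{tap}\sim\kappa(\Lambda)\rho(h_n)\qquad\text{if }\epsilon>t/2.$$

*(iv) Under the sampling condition, suppose also that $|\lambda|^{2\tau+2\epsilon}f_\theta(\lambda)\to M\ge0$. Then*

$$\Delta_n=\{b_\theta^2Q_\epsilon+o(1)\}h_n^{4\epsilon},$$

$$L_n^{tap}=\{\kappa(\Lambda)+o(1)\}\rho(h_n)+\{b_\theta^2Q_\epsilon+o(1)\}h_n^{4\epsilon},$$

*where $b_\theta=MG(1)/(m_1A)$ if $\epsilon<1$, and $b_\theta=MG(1)/(m_1A)-2\tau(\nu+1)C_\theta''(0)$ if $\epsilon=1$.*

Part (i) contains Theorem 2 for nonaffine $T$. Parts (ii)–(iv) give the second-order terms. We can also expand the MSE reported by the tapered model.

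**Corollary 1.** *Under the conditions of Theorem 3(iv),*

$$\frac{v(f_{tap})}{\operatorname{MSE}(\hat Z)}=1+\{\kappa(\Lambda)+o(1)\}\rho(h_n)+\{b_\theta I_\epsilon+o(1)\}h_n^{2\epsilon}.$$

For random sites, the losses are computed conditionally on the sites.

**Corollary 2.** *Let $T$ and the taper be as in Theorem 3. Let the sites be i.i.d. in $D$, independent of $Y$, with a density $p$ that is positive and continuous at the interior point $s_0$. Put $h_n=\{np(s_0)\}^{-1/d}$, and let $\Pi$ be a Poisson process of unit intensity. Then*

$$\frac{L_n}{\rho(h_n)}\xrightarrow{d}\kappa(\Pi),\qquad \frac{E[L_n]}{\rho(h_n)}\to E[\kappa(\Pi)]\in(0,\infty).$$

*The same holds for $L_n^{tap}$ if $\epsilon>t/2$.*

Under (T1), the mean of $L_n$ therefore has exact order $n^{-2\nu/d}$, $n^{-2/d}\log n$ or $n^{-2/d}$ for $\nu<1$, $\nu=1$ or $\nu>1$.

**EXAMPLE 1 (The squared and exponential transformations).** Both satisfy (T1). For $T(x)=(\sigma x+\mu)^2$ we have $m_2/m_1=\sigma^2/(\mu^2+\sigma^2)$. For $T(x)=e^{\sigma x+\mu}$ we have $m_2/m_1=\sigma^2$. The transformation enters the leading term of $L_n$ only through this number.

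**EXAMPLE 2 (A transformation with a corner).** For $T(x)=\max(x,0)$, and for the one-to-one map $x+\max(x,0)$, we have $G''(x)=1/(2\pi\sqrt{1-x^2})$. Hence $\bar a(x)\sim cx^{-3/2}$ with $c>0$. Under the sampling condition, $L_n$ has exact order $h_n^\nu$ for $\nu<1$, $h_n\log^{3/2}(1/h_n)$ for $\nu=1$, and $h_n^{3-2\nu}$ for $1<\nu<3/2$.

**Remark 1.** For $\nu=1/2$ and (T1), $\xi=0$. Part (ii) and Lemma C.4(a) then give
$$\operatorname{MSE}(\hat Z^{BLUP})-\operatorname{MSE}(\hat Z)\sim m_2v_n^2/2.$$
The right side is the upper bound in Proposition 5 of Bevilacqua and Araya (2026).

**Remark 2.** The proofs use the transformation only through (1) and $a_j\ge0$. Bevilacqua and Araya (2026, Proposition 2 and equation (3.10)) establish these facts for functions of finitely many independent copies of $Y$. Our results therefore hold for that class too, with $a_j$ the variance of the $j$th Hermite component.

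## 4 Computation of the constants

**Grids.** Let $s_0$ be interior to $D$ and take the sites $D\cap h_n(x_0+\mathbb Z^d)$, where $x_0\notin\mathbb Z^d$. The sampling condition holds with $\Lambda=x_0+\mathbb Z^d$. Write $\lambda_k=\lambda+2\pi k$ and

$$e(\lambda)=1-\frac{\sum_ke^{2\pi ik'x_0}|\lambda_k|^{-2\tau}}{\sum_k|\lambda_k|^{-2\tau}}.$$

A function $w\in H^\tau$ vanishes on $\Lambda$ exactly when $\sum_k\tilde w(\lambda_k)e^{i\lambda_k'x_0}=0$ almost everywhere. Such a $w$ satisfies $\int\tilde w\bar e=(2\pi)^{d/2}w(0)$. The bounded function $|\lambda|^{-2\tau}e(\lambda)$ is itself the transform of such a $w$, so it is proportional to $\tilde u_\Lambda$. Consequently

$$|u_\Lambda|_\tau^2=\frac{(2\pi)^d}{\int|e|^2|\lambda|^{-2\tau}},\qquad I_\sigma=\frac{\int|e|^2|\lambda|^{-2\tau-2\sigma}}{\int|e|^2|\lambda|^{-2\tau}}.$$

Here $Q_\epsilon>0$. Indeed, by the Cauchy–Schwarz inequality, the identity $\sum_k\chi(\lambda_k)|\lambda_k|^{-\tau}e^{i\lambda_k'x_0}=0$ extends to all $\chi\in\mathcal W$. As $\lambda\to0$,
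$$|\lambda|^{-2\tau}e(\lambda)\to\sum_{k\ne0}(1-\cos2\pi k'x_0)|2\pi k|^{-2\tau}>0.$$
Thus, for $\chi=|\lambda|^{-2\epsilon}\varphi_\Lambda$, the term $k=0$ diverges while the sum of the others stays bounded. Hence $\chi\notin\mathcal W$.

It follows that the threshold $t/2$ in part (iii) is sharp. On a grid, if $M>0$ and $\epsilon<t/2$, then $\Delta_n/L_n\to\infty$.

**Two cases on the line.** Assume (T1) and $d=1$. For $\nu=3/2$ and the grid with $x_0=1/2$, $u_\Lambda$ is the even cubic spline with

$$u_\Lambda''(k+\tfrac12)=\frac{72(\sqrt3-2)^k}{3+4\sqrt3}\quad(k\ge0),\qquad u_\Lambda''(0)=-12-\tfrac12u_\Lambda''(\tfrac12).$$

This gives $I_1=\int u_\Lambda'^2/\int u_\Lambda''^2\approx0.0663$ and $L_n\sim10I_1(m_2/m_1)\alpha^2h_n^2$.

For $\nu=1/2$, $u_\Lambda$ is piecewise linear and $\kappa(\Lambda)=2ab/(a+b)$, where $a,b$ are the distances from 0 to its two neighbors in $\Lambda$. Independent uniform sampling on an interval of length 1 therefore gives $E[L_n]\sim\alpha m_2/(3m_1n)$.

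## 5 Conclusion and future studies

Under the stated conditions, the leading loss from linear prediction is a product of two factors: a rate determined by the transformation and the semivariogram, and a constant determined by the local configuration of sites. A taper with $\epsilon>t/2$ changes neither factor.

The exact expansions do not cover boundary points, estimated parameters, or Hermite tails outside (T1) and (T2). When $T$ is not one-to-one, $L_n$ is only an upper bound for the loss relative to the conditional mean given the observed values. We have not determined the exact rate of that loss.

## Appendix A: Properties of the Hermite coefficients

We use Potter's bounds, Karamata's theorems and the monotone density theorem as given in Bingham et al. (1987, Sections 1.5 and 1.7).

Put $F(y)=G(1-y)-G(1)+m_1y$. Then $F$ is convex, $F(0)=F'(0)=0$, and
$$\operatorname{MSE}(\hat Z)=m_1v_n-F(v_n)\ge G(1)v_n.\tag{A.1}$$

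Under (T1), define $U$ by $U(1/\gamma(h))=h^{2\nu}\gamma(h)$ and set $c_0=0$. Under (T2), set $U=\bar a$ and $c_0=1$. In both cases $U$ is regularly varying with index $-\beta$, $\bar a=\{c_0+o(1)\}U$, and $U(1/\gamma(h))\asymp h^{2\nu}\rho(h)$ as $h\downarrow0$.

**Lemma A.1.** *As $y\downarrow0$, for integers $l>\beta$,*
$$y^lG^{(l)}(1-y)=\{c_0\beta\Gamma(l-\beta)+o(1)\}U(1/y).$$
*For $1\le l\le\beta$, $G^{(l)}(1-y)=O(y^{-\delta})$ for every $\delta>0$.*

*Proof.* We have
$$\sum_{j\le x}a_jj^l=l\int_0^xs^{l-1}\bar a(s)\,ds-x^l\bar a(x).$$
By Karamata's theorem, this is $\{c_0\beta/(l-\beta)+o(1)\}x^lU(x)$ if $l>\beta$, and $O(x^\delta)$ otherwise. The partial sums of the Taylor coefficients of $G^{(l)}$ obey the same estimates. Apply the Abelian theorem for power series. □

**Lemma A.2.** *(a) If $\nu<1$, then $F$ is regularly varying at 0 with index $\beta$, $F(\gamma(h))\sim m_1\gamma(h)\rho(h)$, and*
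$$y^lF^{(l)}(y)/F(y)\to\beta(\beta-1)\cdots(\beta-l+1)\qquad(l\ge1).$$

*(b) If $\nu\ge1$ and $v=O(h^{2\nu})$, then $F(v)/v=o(\rho(h))$. Under (T2), also $F'(\gamma(h))=o(\rho(h))$.*

*Proof.* (a) Under (T1), $F''(y)\to m_2$. Under (T2), $F''(y)\sim\beta\Gamma(2-\beta)U(1/y)/y^2$. Two integrations give $F(y)\sim m_2y^2/2$ and $F(y)\sim\beta\Gamma(-\beta)U(1/y)$ respectively, together with the limits for $l=1,2$. Lemma A.1 gives the limits for $l\ge3$.

(b) Here $h^{2\nu}=o(\gamma(h))$. Under (T1), use $F(v)\le m_2v^2/2$. Under (T2), integrate Lemma A.1 with $l=2$. If $\beta<2$, this gives $F'(\gamma(h))=O(\rho(h)h^{2\nu}/\gamma(h))$. If $\beta\ge2$, then $\nu>1$ and it gives $F'(\gamma(h))=O(h^{2-2\delta})$, while $t<1$. Both bounds are $o(\rho(h))$. Finally, $F(v)/v\le F'(\gamma(h))$ for small $h$. □

## Appendix B: Properties of $f_Z$ and $f_{tap}$

The Matérn covariance has the mixture representation

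$$\psi(s):=C_Y(\sqrt s)=c_\nu\int_0^\infty e^{-sx}x^{-\nu-1}e^{-\alpha^2/(4x)}dx.\tag{B.1}$$

Let $X_j$ be a sum of $j$ independent variables with this inverse gamma mixing law. Then $f_Z(\lambda)=g(|\lambda|^2)$, where

$$g(x)=\sum_{j\ge1}a_jE\big[(4\pi X_j)^{-d/2}e^{-x/(4X_j)}\big].$$

Each negative moment of $X_j$ is bounded uniformly in $j$. Hence $g$ is positive, completely monotone and smooth on $[0,\infty)$.

The next lemma is a density analogue of the second-order tail expansions for random sums initiated by Omey and Willekens (1986).

**Lemma B.1.** *As $|\lambda|\to\infty$,*
$$b_Z(\lambda):=\frac{f_Z(\lambda)}{m_1f_Y(\lambda)}-1=\Big\{\xi\frac{4^t\Gamma(\tau+t)}{\Gamma(\tau)}+o(1)\Big\}\rho(1/|\lambda|).$$

*Proof.* Put $y(s)=1-\psi(s)$ and $k=G(\psi)-m_1\psi=F(y)+G(1)-m_1$. Fix a large integer $N$ and let $k_N(s)=(-s)^Nk^{(N)}(s)$. We first show that, as $s\downarrow0$,

$$k_N(s)=\{m_1c_\nu\xi\,\Gamma(N-\nu-t)+o(1)\}s^\nu\rho(\sqrt s).\tag{B.2}$$

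Let $p_i=(-s)^i\psi^{(i)}(s)$. By (B.1), $p_i\sim c_\nu\Gamma(i-\nu)s^\nu$ for $i>\nu$.

*Case 1: $\nu<1$.* Here $s^iy^{(i)}/y\to\nu(\nu-1)\cdots(\nu-i+1)$. By Faà di Bruno's formula, $k_N/F(y)$ is a fixed polynomial in these ratios and those of Lemma A.2(a). Its limit therefore equals its value for $F(y)=y^\beta$ and $y=s^\nu$, namely $\Gamma(N-\nu\beta)/\Gamma(-\nu\beta)$. Lemma A.2(a) now gives (B.2).

*Case 2: $\nu\ge1$.* Here $p_1\sim y$ and $p_i=o(y)$ for $i\ge2$. For $\nu>1$ this follows from (B.1) by dominated convergence. For $\nu=1$ it follows from $p_1\sim c_1s\log(1/s)$ and $p_i=O(s)$.

Faà di Bruno's formula expresses $k_N$ as $-F'(y)p_N$ plus one term
$$G^{(l)}(1-y)\,p_{i_1}\cdots p_{i_l}$$
for each partition of $\{1,\dots,N\}$ into $l\ge2$ blocks, of sizes $i_1,\dots,i_l$.

If $l>\beta$, Lemma A.1 shows that the term is $o(U(1/y))$, except when (T2) holds and $l=N$. If $2\le l\le\beta$, some block has size greater than $\nu$, because $N$ is large. The term is then $O(s^\nu y^{l-1-\delta})$. This is $o(U(1/y))$, except when (T1) holds and $l=2$.

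Under (T2), $F'(y)p_N$ is negligible by Lemma A.2(b). The term $l=N$ is asymptotic to $\beta\Gamma(N-\beta)U(1/y)$, which gives (B.2).

Under (T1), the two-block partitions without a singleton contribute $o(s^\nu y)$. The $N$ two-block partitions with a singleton, together with $-F'(y)p_N$, contribute asymptotically
$$m_2c_\nu\{N\Gamma(N-1-\nu)-\Gamma(N-\nu)\}s^\nu y=m_2c_\nu(\nu+1)\Gamma(N-\nu-1)s^\nu y.$$
This again gives (B.2).

We now pass to the spectral density. A completely monotone function $q$ satisfies $s^i|q^{(i)}(s)|\lesssim q(s/2)$. Both $\psi$ and $G(\psi)$ are completely monotone and $O(\psi)$. Hence each $s^ik^{(i)}(s)$ is bounded and decreases rapidly at infinity.

Let $\Omega_m(z)=z^{-m}J_m(z)$, where $J_m$ is the Bessel function, and put $R=|\lambda|$. Radial Fourier inversion gives
$$f_Z-m_1f_Y=\tfrac12(2\pi)^{-d/2}\int_0^\infty k(s)s^{d/2-1}\Omega_{d/2-1}(R\sqrt s)\,ds.$$
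Integrate by parts $N$ times, using $\frac d{ds}\{s^{m+1}\Omega_{m+1}(R\sqrt s)\}=\frac12s^m\Omega_m(R\sqrt s)$. The boundary terms vanish, and with $m=d/2+N-1$ we obtain
$$f_Z-m_1f_Y=2^N(2\pi)^{-d/2}R^{-d}\int_0^\infty k_N(z^2/R^2)z^{d-1}\Omega_m(z)\,dz.$$

By (B.2), Potter's bounds and the boundedness of $k_N$,
$$|k_N(z^2/R^2)|\lesssim R^{-2\nu}\rho(1/R)(1+z)^{2\nu+2t+1}.$$
Also $|\Omega_m(z)|\lesssim(1+z)^{-m}$, so dominated convergence applies for large $N$. The lemma follows from Weber's integral (Olver et al. 2010, 10.22.43),
$$\int_0^\infty z^{2\tau+2t-1}\Omega_m(z)\,dz=2^{2\nu+2t+d/2-N}\frac{\Gamma(\tau+t)}{\Gamma(N-\nu-t)}.\qquad\square$$

**Lemma B.2.** *For $f=f_Y$ or $f_Z$ and every multi-index $k$,*
$$f\asymp(1+|\lambda|)^{-2\tau},\quad|\partial^kf|\lesssim(1+|\lambda|)^{-2\tau-|k|},\quad|\partial^k(1/f)|\lesssim(1+|\lambda|)^{2\tau-|k|}.$$
*Moreover, the Laplacian satisfies $\nabla^2f_Z\sim4\tau(\nu+1)f_Z/|\lambda|^2$.*

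*Proof.* The claims for $f_Y$ are immediate. Lemma B.1 gives $g(x)\sim m_1Ax^{-\tau}$. By the monotone density theorem, this relation may be differentiated any number of times. Now use the chain rule and $\nabla^2f_Z=4xg''+2dg'$ at $x=|\lambda|^2$. □

**Lemma B.3.** *Under the taper condition with $\epsilon\le1$, we have $f_{tap}\asymp f_Z$ and $|f_{tap}/f_Z-1|\lesssim(1+|\lambda|)^{-2\epsilon}$. If the limit $M$ exists, then $|\lambda|^{2\epsilon}(f_{tap}/f_Z-1)\to b_\theta$.*

*Proof.* Put $R=|\lambda|$ and write
$$f_{tap}(\lambda)-f_Z(\lambda)=\int\{f_Z(\lambda-\mu)-f_Z(\lambda)\}f_\theta(\mu)\,d\mu.$$
Note that $\int|\mu|^{2\epsilon}f_\theta<\infty$.

On $|\mu|\le R/2$, use Taylor's formula and Lemma B.2. The linear term integrates to zero. If $\epsilon<1$, the remainder contributes $o(R^{-2\tau-2\epsilon})$ by dominated convergence. If $\epsilon=1$, isotropy and dominated convergence give $-\frac12C_\theta''(0)\nabla^2f_Z(\lambda)+o(R^{-2\tau-2})$.

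On $|\mu|>R/2$, the term with $f_Z(\lambda)$ is $o(R^{-2\tau-2\epsilon})$. The other term, multiplied by $R^{2\tau+2\epsilon}$, is
$$\int_{|\lambda-x|>R/2}f_Z(x)R^{2\tau+2\epsilon}f_\theta(\lambda-x)\,dx.$$
Its integrand is $\lesssim f_Z(x)$. It is therefore bounded, and it tends to $MG(1)$ when $M$ exists. On bounded sets, $f_{tap}$ is positive and continuous. □

## Appendix C: Proofs of Theorem 3 and Corollary 1

Five lemmas are needed. On the frequency side, $L^2$ denotes the real Hilbert space of functions with $\chi(-\lambda)=\overline{\chi(\lambda)}$. The first lemma is the usual projection comparison of two kriging predictors.

**Lemma C.1.** *Let $g\asymp f$ and $b=g/f-1$. Let $P_g$ be the orthogonal projection onto the span of the functions $e^{-i\lambda's_k}\sqrt g$, $1\le k\le n$. Then*
$$(e_f-e_g)\sqrt g=P_g\big[e_f(g-f)/\sqrt g\big].\tag{C.1}$$
*Uniformly over the sites,*
$$\int|e_g|^2f-v(f)=\int|e_f-e_g|^2f\lesssim v(f)\int b^2d\pi_f,\tag{C.2}$$
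$$\frac{v(g)}{v(f)}=1+\int b\,d\pi_f+O\Big(\int b^2d\pi_f\Big).\tag{C.3}$$

*Proof.* The normal equations say that $e_g\sqrt g$ and $e_ff/\sqrt g$ are orthogonal to the span, which contains $(e_f-e_g)\sqrt g$. This proves (C.1). Pythagoras' theorem gives the equality in (C.2) and $v(g)=\int|e_f|^2g-\int|e_f-e_g|^2g$. The bounds follow from (C.1). □

Part (a) of the next lemma is a form of the zeros inequality of Duchon (1978) and Narcowich et al. (2005). Part (b) adapts to a nonlocal norm the cutoff arguments used to prove decay of Lagrange functions; see Hangelbroek et al. (2010).

**Lemma C.2.** *Suppose that $\operatorname{dist}(x,S)\le\delta$ on $B_1$, where $S$ is finite, and let $\mathcal N=\{w\in H^\tau:w=0\text{ on }S\}$. There is $\delta_0>0$, depending only on $d$ and $\tau$, such that the following hold for $\delta\le\delta_0$.*

*(a) Let $m=\lceil\tau\rceil$ and fix $\phi\in C_c^\infty(B_1)$. For $w\in\mathcal N$ and $0\le\sigma\le\tau$,*
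$$|w(x)|\lesssim(1+|x|)^m|w|_\tau,\qquad\|\phi w\|_{H^\sigma}\lesssim\delta^{\tau-\sigma}|w|_\tau.$$

*(b) Let $0<a\le1$. Let $\omega$ be smooth and even, with $\omega\asymp(a+|\lambda|)^{2\tau}$ and $|\partial^k\omega|\lesssim(a+|\lambda|)^{2\tau-|k|}$ for all $k$. Put $\langle z,w\rangle=\int\omega\tilde z\overline{\tilde w}$, with norm $\|\cdot\|_\omega$. If $u\in\mathcal N$ is orthogonal to every $w\in\mathcal N$ with $w(0)=0$, then*
$$\|u\|_{L^1(B_{3/4}\setminus B_{1/2})}\lesssim\delta^{2\tau}\|u\|_\omega,$$
$$\Big(\int_{B_1}\omega|\tilde u|^2\Big)^{1/2}\lesssim\|u\|_{L^1(B_{1/2})}+\delta^{2\tau}\|u\|_\omega.$$

*The constants do not depend on $S$, $\delta$ or $a$.*

*Proof.* (a) Write $w=w_0+w_1$ with $\tilde w_0=\tilde w1_{B_1}$. Then $\|w_1\|_\infty\lesssim\|w_1\|_{H^\tau}\lesssim|w|_\tau$, and all derivatives of $w_0$ of order $m$ are $\lesssim|w|_\tau$. Let $P$ be the Taylor polynomial of $w_0$ at 0 of degree $m-1$. Since $w=0$ on $S$, we have $|P|\lesssim|w|_\tau$ on $S\cap B_2$. Equivalence of norms on polynomials gives
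$$\sup_{B_1}|P|\lesssim|w|_\tau+\delta\sup_{B_1}|P|.$$
For small $\delta$, the coefficients of $P$ are therefore $\lesssim|w|_\tau$. This proves the pointwise bound and the case $\sigma=\tau$.

The function $z=\phi w$ has a zero within distance $\delta$ of every point of $\mathbb R^d$. We claim that $\|z\|_2\lesssim\delta^\tau|z|_\tau$ for any such $z\in H^\tau$. By dilation, take $\delta=1$. Put
$$\|z\|_*^2=\sum_{k\in\mathbb Z^d}\sup_{k+[-1,1]^d}|z|^2.$$
Sobolev embedding on each cube gives $\|z\|_*\lesssim\|z\|_{H^\tau}$. Split $z=z_0+z_1$ with $\tilde z_0=\tilde z1_{B_c}$ and $c\le1$. Each cube contains a zero of $z$, so
$$\|z\|_2\lesssim\|z_1\|_*+\|\nabla z_0\|_*\lesssim c^{-\tau}|z|_\tau+c\|z\|_2.$$
A small $c$ proves the claim. Hölder's inequality gives the intermediate values of $\sigma$.

(b) We have $|w|_\tau\lesssim\|w\|_\omega\lesssim\|w\|_{H^\tau}$. By (a), multiplication by $\phi$ or $1-\phi$ is bounded on $(\mathcal N,\|\cdot\|_\omega)$.

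First, suppose that $z\in H^\tau$ is supported in $B_1$, that $w\in\mathcal N$, and that their supports are at least a fixed positive distance apart. Then
$$|\langle z,w\rangle|\lesssim\|z\|_1\|w\|_\omega.\tag{C.4}$$
To see this, split $\omega=\omega\zeta+\omega(1-\zeta)$, where $\zeta$ is a smooth even cutoff equal to 1 on $B_1$. The first part is bounded using the Cauchy–Schwarz inequality and $|\tilde z|\lesssim\|z\|_1$. All derivatives of the second part of order $N>2\tau+d$ are integrable, uniformly in $a$. Its convolution kernel is therefore $O(|x|^{-N})$ away from 0. The pointwise bound in (a), with $N$ large, gives (C.4).

Next, fix $\eta\in C_c^\infty(B_{1/2})$ and put $[z,w]=\langle\eta z,w\rangle-\langle z,\eta w\rangle$. On the frequency side, this form has a kernel proportional to $\{\omega(\lambda)-\omega(\mu)\}\tilde\eta(\lambda-\mu)$. Since $2\tau>1$,
$$|\omega(\lambda)-\omega(\mu)|\lesssim|\lambda-\mu|(1+|\lambda|+|\mu|)^{2\tau-1}.$$
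The rapid decay of $\tilde\eta$ and the inequalities of Peetre and Young give $|[z,w]|\lesssim\|z\|_{H^{\tau-1/2}}\|w\|_{H^\tau}$. Choosing $\phi=1$ on $B_{3/4}$, we have
$$[z,w]=[\phi z,\phi w]+\langle\eta z,(1-\phi)w\rangle-\langle(1-\phi)z,\eta w\rangle.$$
Thus (a) and (C.4) yield
$$|[z,w]|\lesssim\delta^{1/2}\|z\|_\omega\|w\|_\omega\qquad(z,w\in\mathcal N).\tag{C.5}$$

Finally, let $J=\lceil4\tau\rceil$. Choose $\eta_0,\dots,\eta_J\in C_c^\infty(B_{1/2})$ with $\eta_0=1$ near 0 and $\eta_l=1$ near the support of $\eta_{l-1}$. Put $z_l=(1-\eta_l)u$. By hypothesis $\langle u,(1-\eta_l)z_l\rangle=0$. Taking $\eta=\eta_l$ in the bracket gives
$$\|z_l\|_\omega^2=-[u,z_l]=-\langle\eta_{l-1}u,(1-\eta_l)z_l\rangle-[z_{l-1},z_l].$$
By (C.4) and (C.5),
$$\|z_l\|_\omega\lesssim\|u\|_{L^1(B_{1/2})}+\delta^{1/2}\|z_{l-1}\|_\omega.$$
Iterating, and then using (a), we get
$$\|z_J\|_\omega\lesssim\|u\|_{L^1(B_{1/2})}+\delta^{2\tau}\|u\|_\omega\lesssim\delta^\tau\|u\|_\omega.$$
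Since $u=z_J$ outside $B_{1/2}$, part (a) applied to $z_J$ proves the first assertion. The second follows from $u=\eta_Ju+z_J$. □

We now rescale the kriging problem. For $f\in\{f_Y,f_Z,f_{tap}\}$, let $A_f=\lim|\lambda|^{2\tau}f(\lambda)$. Write $h=h_n\le1$, and put

$$\omega_n(\lambda)=\frac{A_fh^{2\tau}}{f(\lambda/h)},\qquad u_n(x)=\frac1{v(f)}\int e^{ih\lambda'x}e_f(\lambda)f(\lambda)\,d\lambda.$$

Then $\omega_n\asymp(h+|\lambda|)^{2\tau}$ and $\omega_n\to|\lambda|^{2\tau}$ pointwise. The normal equations give $u_n(0)=1$ and $u_n=0$ on $\Lambda_n$. By Fourier inversion, for $w\in H^\tau$,

$$\frac{\langle w,u_n\rangle_{\omega_n}}{\|u_n\|_{\omega_n}^2}=w(0)-\sum_i\ell_iw(s_i/h),\qquad\|u_n\|_{\omega_n}^2=\frac{(2\pi)^dA_fh^{2\nu}}{v(f)}.\tag{C.6}$$

Hence $u_n$ has least $\omega_n$-norm among functions with these values. Put
$$\varphi_n=\frac{\sqrt{\omega_n}\,\tilde u_n}{\|u_n\|_{\omega_n}}=h^{-d/2}e_f(\cdot/h)\sqrt{f(\cdot/h)/v(f)}.$$
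Thus $|\varphi_n|^2$ is the density of $h\lambda$ under $\pi_f$.

**Lemma C.3.** *Let $f=f_Y$ or $f_Z$ and assume (S1). For $0\le\sigma<\nu+d$, with constants independent of $n$, $K$ and the sites,*
$$\|(h+|\lambda|)^{-\sigma}\varphi_n\|_2\lesssim K^{4\tau},\qquad v(f)\lesssim(K^2h)^{2\nu}.$$

*Proof.* Let $u=u_n/\|u_n\|_{\omega_n}$ and $\delta_R=K\log(e+R)/R$. Choose $R_0$, a fixed large multiple of $K^2$, so that $\delta_R\le\delta_0$ for $R\ge R_0$.

For $R_0\le R\le r/h$, Lemma B.2 and (C.6) allow us to apply Lemma C.2 to $u(R\,\cdot)$, with $S=\Lambda_n/R$, $\omega=R^{2\tau}\omega_n(\cdot/R)$ and $a=hR$. The norm of $u(R\,\cdot)$ is $R^\nu$.

Part (a) at $R=R_0$ gives $|u|\lesssim R_0^\nu$ on $B_{R_0}$. Evaluating at 0 and using (C.6) proves the bound on $v(f)$. That bound is trivial if $R_0>r/h$.

Part (b) gives
$$\|u\|_{L^1(B_{3R/4}\setminus B_{R/2})}\lesssim R^{\nu+d}\delta_R^{2\tau}=K^{2\tau}R^{-\nu}\log^{2\tau}(e+R).$$
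Summing over the radii $(3/2)^kR_0$ shows that $\|u\|_{L^1(B_{R/2})}\lesssim R_0^{\nu+d}+K^{2\tau}\lesssim K^{4\tau}$. The second inequality in (b) now yields
$$\|\varphi_n1_{B_{1/R}}\|_2\lesssim K^{4\tau}R^{-\nu-d}+\delta_R^{2\tau}\lesssim K^{4\tau}R^{-\nu-d}.$$
The resulting bound is trivial for $R\le R_0$. By monotonicity it extends to $R\le1/h$, with a constant depending on $r$. Summation over dyadic $R\in[1,1/h]$ completes the proof. □

The next lemma uses convergence of subspaces in the sense of Mosco (1969).

**Lemma C.4.** *Assume the sampling condition. In (a) and (b), let $f=f_Y$ or $f_Z$.*

*(a) The minimizer $u_\Lambda$ exists and is unique, $\varphi_n\to\varphi_\Lambda$ in $L^2$, and*
$$v(f)\sim(2\pi)^dA_fh^{2\nu}/|u_\Lambda|_\tau^2.$$
*Also $I_\sigma<\infty$ for $0\le\sigma<\nu+d$.*

*(b) Let $q>0$ be regularly varying at 0 with index $\sigma>0$. Let $b$ be bounded and even, with $b(\lambda)=\{c+o(1)\}q(1/|\lambda|)$ at infinity. Put $b_n=b(\cdot/h)/q(h)$. If $\sigma<2(\nu+d)$, then*
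$$\int b\,d\pi_f=\{cI_{\sigma/2}+o(1)\}q(h).$$
*If $\sigma<\nu+d$, then $b_n\varphi_n\to c|\lambda|^{-\sigma}\varphi_\Lambda$ in $L^2$.*

*(c) For $f=f_{tap}$, let $P_n$ project onto the span of $\{e^{-i\lambda'x}/\sqrt{\omega_n}:x\in\Lambda_n\}$. Then $P_n$ converges strongly to the projection onto $\mathcal W^\perp$.*

*Proof.* We first note that every $w\in H^\tau$ vanishing on $\Lambda$ is an $H^\tau$ limit of functions $w_n$ vanishing on $\Lambda_n$. By multiplying by expanding cutoffs, it suffices to treat $w$ of compact support. By (S2), the points of $\Lambda_n$ in a suitable large ball eventually correspond one-to-one to those of $\Lambda$, and converge to them. Subtract from $w$ a bump of fixed small width at each of these points, with height equal to the value of $w$ there. The finitely many heights tend to 0.

(a) Call $w\in H^\tau$ admissible if $w(0)=1$ and $w=0$ on $\Lambda$. Admissible functions exist because $0\notin\Lambda$. Comparing $u_n$ with $w_n/w_n(0)$ gives
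$$\limsup\|u_n\|_{\omega_n}\le|w|_\tau$$
for every admissible $w$. Lemma C.3 with $\sigma=\tau$ then shows that $u_n$ is bounded in $H^\tau$.

Any weak subsequential limit $u$ is also a locally uniform limit, and so is admissible. Along the subsequence, $\sqrt{\omega_n}\tilde u_n\to|\lambda|^\tau\tilde u$ weakly. Lower semicontinuity shows that $u$ is a minimizer and that the norms converge. The minimizer is unique by strict convexity. Hence the whole sequence $\sqrt{\omega_n}\tilde u_n$ converges strongly. The remaining claims follow from (C.6), Lemma C.3 and Fatou's lemma.

(b) We have $b_n\to c|\lambda|^{-\sigma}$ for $\lambda\ne0$. For every $\sigma'>\sigma$, Potter's bounds give $|b_n|\lesssim1+(h+|\lambda|)^{-\sigma'}$. Outside any ball $B_\delta$, both conclusions follow from (a). Inside it, Lemma C.3 with a slightly larger exponent bounds the contributions by a constant times a positive power of $h+\delta$. Let $\delta\downarrow0$.

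(c) The kernel of $P_n$ is
$$\mathcal W_n=\{\sqrt{\omega_n}\tilde w:w\in H^\tau,\ w=0\text{ on }\Lambda_n\}.$$
The initial observation shows that $P_n\chi\to0$ for $\chi\in\mathcal W$. For $\chi\perp\mathcal W$ we have $\|(1-P_n)\chi\|_2^2=((1-P_n)\chi,\chi)_{L^2}$. It therefore suffices to prove that every weak subsequential limit $\chi_*$ of elements $\sqrt{\omega_n}\tilde w_n\in\mathcal W_n$ belongs to $\mathcal W$.

For such a subsequence, $|w_n|_\tau$ is bounded and $|\lambda|^\tau\tilde w_n\to\chi_*$ weakly. Fix $\phi\in C_c^\infty(B_1)$ equal to 1 near 0. Lemma C.2(a), applied at scales $R\ge R_0$, gives three bounds for large $n$:

- $|w_n(x)|\lesssim(1+|x|)^m$;
- $\phi(\cdot/R)w_n$ is bounded in $H^\tau$ for each $R$;
- $|\phi(\cdot/R)w_n|_\tau\lesssim1$, with a constant independent of $R$.

A further subsequence therefore converges locally uniformly to a function $w$ vanishing on $\Lambda$. The functions $w^R=\phi(\cdot/R)w$ lie in $H^\tau$ and satisfy $|w^R|_\tau\lesssim1$. Both $w_n$ and $w^R$ tend to $w$ as tempered distributions. Testing against $C_c^\infty(\mathbb R^d\setminus\{0\})$ shows that $|\lambda|^\tau\widetilde{w^R}\to\chi_*$ weakly as $R\to\infty$. Since $\mathcal W$ is weakly closed, $\chi_*\in\mathcal W$. □

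For $\nu<1$, the two terms in (2) can have opposite signs. The last lemma rules out their cancellation.

**Lemma C.5.** *If $\nu<1$ and the sampling condition holds, then for large $n$,*
$$\operatorname{MSE}(\hat Z^{BLUP})-\operatorname{MSE}(\hat Z)\gtrsim h^{4\nu}G''\big((1-v_n)^2\big).$$

*Proof.* Take $f=f_Y$. By (C.6) applied to bump functions and Lemma C.4(a), the weight at the rescaled site converging to $x\in\Lambda$ has a limit $\ell(x)$. Moreover, for some $c>0$,
$$c\int|\lambda|^{2\tau}\tilde w\,\overline{\tilde u_\Lambda}=w(0)-\sum_{x\in\Lambda}\ell(x)w(x)\qquad(w\in C_c^\infty).$$

At least two of these limits are nonzero. Otherwise $\tilde u_\Lambda$ would be a positive multiple of $(1-\ell e^{-i\lambda'x_1})|\lambda|^{-2\tau}$ for some $x_1\in\Lambda$. Finiteness of $|u_\Lambda|_\tau$ forces $\ell=1$. Since $\int(1-\cos\lambda'x)|\lambda|^{-2\tau}d\lambda$ is a positive multiple of $|x|^{2\nu}$, we would have
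$$u_\Lambda(x)=c_1(|x-x_1|^{2\nu}-|x|^{2\nu})+c_2,\qquad c_1>0.$$
This exceeds $u_\Lambda(x_1)=0$ on the half-space $|x|\le|x-x_1|$. By the sampling condition that half-space contains a point of $\Lambda$, a contradiction.

Label two such sites $s_1,s_2$, so that $|\ell_1\ell_2|\gtrsim1$. Work in the Hilbert space spanned by $Y_i=Y(s_i)$, $0\le i\le n$, and let $\hat Y=\sum_i\ell_iY_i$. If $\ell_i^Z$ are the BLUP weights for $Z$, expanding the squares and using (1) gives
$$\operatorname{MSE}(\hat Z^{BLUP})-\operatorname{MSE}(\hat Z)=\sum_{j\ge1}a_j\Big\|\sum_i\ell_i^ZY_i^{\otimes j}-\hat Y^{\otimes j}\Big\|^2.$$

For $l=1,2$, let $\zeta_l$ be the dual vector defined by $E[\zeta_lY_i]=\delta_{li}$, $0\le i\le n$. Then $\|\zeta_l\|^{-2}$ is the variance of $Y_l$ given all the other $Y_i$. By (S2), $s_l$ is at distance $\gtrsim h$ from the other points. The minimum property following (C.6), applied at $s_l$ with a bump as competitor, gives $\|\zeta_l\|^2\lesssim h^{-2\nu}$.

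For $j\ge2$, let $\Theta_j$ be the sum of the $j(j-1)$ tensors with $\zeta_1$ in one position, $\zeta_2$ in another, and $Y_0$ elsewhere. It is orthogonal to every $Y_i^{\otimes j}$, and
$$(\Theta_j,\hat Y^{\otimes j})=j(j-1)\ell_1\ell_2(1-v_n)^{j-2}.$$
Since $\zeta_1,\zeta_2\perp Y_0$, we also have $\|\Theta_j\|^2\le2j(j-1)\|\zeta_1\|^2\|\zeta_2\|^2$. By the Cauchy–Schwarz inequality, the difference of MSEs is at least
$$\frac{\ell_1^2\ell_2^2\,G''((1-v_n)^2)}{2\|\zeta_1\|^2\|\zeta_2\|^2}.\qquad\square$$

**Proof of Theorem 3.** (i) Lemma A.2 gives $F(v)/v\lesssim\rho(v^{1/(2\nu)})$ on $(0,1]$. Using the weights for $Y$ to predict $Z$ gives
$$v(f_Z)\le m_1v_n\Big(1+\int b_Z\,d\pi_{f_Y}\Big).$$
Apply (C.2) with $f=m_1f_Y$, first to $g=f_Z$ and then to $g=f_{tap}$. The triangle inequality and Lemma B.3 give
$$\operatorname{MSE}(\hat Z^{tapBLUP})-v(f_Z)=\int|e_{f_{tap}}-e_{f_Z}|^2f_Z\lesssim v_n\int\{b_Z^2+(1+|\lambda|)^{-4\epsilon}\}\,d\pi_{f_Y}.$$
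The bound now follows from Lemma B.1 and (A.1).

For sites as in Theorem 1, $v_n\to0$ by continuity. For fixed $R$, let $g=f_Y(1-\frac121_{B_R})$. Then $v(g)/v_n\le1-\frac12\pi_{f_Y}(B_R)$, while $v(g)/v_n\to1$ by Theorem 1. Thus $\pi_{f_Y}(B_R)\to0$. The integrand in (i) is bounded and vanishes at infinity, so its integral tends to 0.

(ii) Apply Lemma C.4(b), with $q=\rho$, to $b_Z$ and to $b_Z^2=o(\rho(1/|\lambda|))$. This is allowed because $t\le1<\nu+d$. By (C.3),
$$\frac{v(f_Z)}{m_1v_n}=1+\Big\{\xi\frac{4^t\Gamma(\tau+t)}{\Gamma(\tau)}I_t+o(1)\Big\}\rho(h).$$
For $\nu<1$, Lemma C.4(a) gives $v_n\sim V_\Lambda\gamma(h)$. For $\nu\ge1$, it gives $v_n=O(h^{2\nu})$. In both cases, (A.1) and Lemma A.2 yield
$$\frac{\operatorname{MSE}(\hat Z)}{m_1v_n}=1-\{V_\Lambda^{\beta-1}+o(1)\}\rho(h).$$
Dividing, we obtain $L_n/\rho(h)\to\kappa(\Lambda)$.

For $\nu\ge1$, positivity is clear from (2). For $\nu<1$, Lemma A.2(a) gives
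$$G''((1-v_n)^2)=F''(2v_n-v_n^2)\asymp\rho(h)h^{-2\nu}.$$
Lemma C.5 then shows that $L_n\gtrsim\rho(h)$.

(iii) Apply (C.2) with $f=f_Z$ and $g=f_{tap}$. By Lemmas B.3 and C.3,
$$\Delta_n\lesssim h^{4\epsilon}\|(h+|\lambda|)^{-2\epsilon}\varphi_n\|_2^2\lesssim h^{4\epsilon}.$$
Now use $1+L_n^{tap}=(1+L_n)(1+\Delta_n)$.

(iv) Keep $f=f_Z$. Put $b=f_{tap}/f_Z-1$, $b_n=h^{-2\epsilon}b(\cdot/h)$ and $r_n=\{1+b(\cdot/h)\}^{-1/2}$. Rescaling (C.1) gives
$$\Delta_n=h^{4\epsilon}\|r_nP_n(r_nb_n\varphi_n)\|_2^2.$$
The multipliers $r_n$ are uniformly bounded and tend to 1 almost everywhere. By Lemma B.3 and Lemma C.4(b),(c), the squared norm tends to $b_\theta^2Q_\epsilon$. Combining this with (ii) completes the proof. □

**Proof of Corollary 1.** With $b$ as in (iv), apply Lemma C.4(b) to $b$ and $b^2$, taking $q(h)=h^{2\epsilon}$. By (C.3),
$$v(f_{tap})/v(f_Z)=1+\{b_\theta I_\epsilon+o(1)\}h^{2\epsilon}.$$
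Multiply by $1+L_n$. □

## Appendix D: Property of independent sampling

In the setting of Corollary 2, choose $r\le1$ such that $B_{2r}\subset D$ and $p\ge p(0)/2$ on $B_{2r}$. Let $K^{(n)}\ge1$ be the least constant for which (S1) holds at stage $n$.

**Lemma D.1.** *For some $c>0$, $P(K^{(n)}>K)\lesssim e^{-cK}$ uniformly in $n$.*

*Proof.* For $|x|\le r/h_n$ and $R\le r/h_n$, independence gives
$$P\{\operatorname{dist}(x,\Lambda_n)>R\}\le e^{-cR^d}.$$
The distance never exceeds $\operatorname{diam}(D)/h_n$, so the bound holds for all $R$ after decreasing $c$. Take a maximal 1-separated subset of $\{|x|\le r/h_n\}$. For large $K$, a union bound over this subset gives
$$P(K^{(n)}>K)\le\sum_x\exp\{-c'K\log(e+|x|)\}\lesssim e^{-c'K/2}.\qquad\square$$

**Proof of Corollary 2.** For each bounded Borel set $B$, $nP(s_1/h_n\in B)$ tends to the volume of $B$. Hence $\Lambda_n$ converges in law to $\Pi$ in the vague topology. By Lemma D.1, the pairs $(\Lambda_n,K^{(n)})$ are tight.

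Every subsequence therefore has a further subsequence that converges almost surely in a Skorokhod representation. Along it, the sampling condition holds almost surely with $\Lambda=\Pi$. Theorem 3(ii),(iii) gives the convergence in distribution and shows that $\kappa(\Pi)>0$ almost surely.

For the means, choose $t'\in(t,\nu+d)$. Potter's bounds give $\rho(x)\lesssim\rho(h)(1+x/h)^{2t'}$ for $x,h\in(0,1]$. In the bound of Theorem 3(i), the term $(1+|\lambda|)^{-4\epsilon}$ is not needed for $L_n$, as its proof shows. For $L_n^{tap}$, that term is absorbed by the preceding one when $\epsilon>t/2$. Lemma C.3 thus bounds the relevant loss by a constant times
$$\rho(h_n)\big\{(K^{(n)})^{4t'}+(K^{(n)})^{8\tau}\big\}.$$
By Lemma D.1 the normalized losses are uniformly integrable, so their means converge to the finite limit $E[\kappa(\Pi)]$. □
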